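# Synthesis of Robust Control Lyapunov Functions under a Lipschitz Bound on the Controller Is NEXP-Complete, Even for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on Lipschitz neural networks fix a bound $\gamma$ on the Lipschitz constant of a static state feedback, and then search for such a feedback and a robust control Lyapunov function. We determine the complexity of deciding, up to a robustness margin, whether the pair exists when the certified region must contain a given box and respect a state constraint. The problem is in NEXP for Lipschitz plants that can be evaluated efficiently. It is NEXP-hard for stable linear plants with one bounded input, one ellipsoidal state constraint, and a disturbance bounded by $|c^\top x|$. Hardness persists when $\gamma$ is relaxed by any given factor. It follows, with no complexity assumption, that no algorithm runs in time $2^{o(n)}$ in the state dimension $n$, even on polynomially bounded data. Unless $\mathrm{NEXP}=\Sigma_2^p$, network controllers of polynomial size do not always suffice. For linear plants, the problem falls into EXP once $\gamma$ exceeds an explicit polynomial in the data.

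**Index Terms:** Computational complexity, robust control, control Lyapunov functions, Lipschitz neural networks.

## I. Introduction

A controller for an uncertain system is most useful when it comes with a proof that it works. A robust control Lyapunov function (RCLF) is such a proof: one inequality certifies that a region is invariant and that all trajectories in it approach the equilibrium, for every admissible disturbance.

Neural methods train the controller and the Lyapunov function together and check the inequality afterwards [2]. Wei, Krishnamurthy, and Khorrami [1] do this with Lipschitz neural networks (LNNs) [3], [4], whose derivative bounds speed up branch-and-bound verification. They observe that a Lipschitz bound on the Lyapunov function can always be met by rescaling. The bound on the controller is a real constraint, which they set near the norm of an LQR gain. They identify scalability in the state dimension as the main open issue. This raises a basic question: how hard is the synthesis problem once the Lipschitz bound of the controller is prescribed?

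For linear plants, the closest results concern *linear* controllers. Stabilization by a gain matrix with bounded entries is NP-hard [5], and so is static output feedback [6], [7]. Some exact stability questions are undecidable [8], [9], but these results allow no tolerance. With a robustness margin, finite abstractions solve synthesis problems when the controller may be discontinuous [10], [11], and robust reachability has PSPACE-complete versions [12]. Exponential lower bounds for dynamic programming are known when the dynamics are given by an oracle [13]. For finite models, restrictions on information lead to NP-hardness [14] and, in decentralized or succinct settings, to NEXP-completeness [15], [16]. We know of no earlier unconditional exponential lower bound for an explicitly given linear plant when a margin is allowed.

We show that a Lipschitz bound is itself a restriction on information. A controller with a small Lipschitz constant cannot react to small states, and a static controller can remember only by writing into the plant. It must therefore signal to its own future, as in Witsenhausen's counterexample [17]. We make it play the zero-error side-information game of [18], whose winning strategies are graph colorings. A convex quadratic form on a cube, a familiar source of NP-hardness [19], lets a linear plant of dimension $n$ encode a graph with $2^{\Omega(n)}$ vertices.

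*Our contributions:* (1) We show that synthesis of a static feedback with a prescribed Lipschitz bound, up to a margin, is in NEXP for efficiently computable Lipschitz plants (Theorem 1). (2) We prove NEXP-hardness for stable single-input linear plants with a box of initial states, an ellipsoidal state constraint, and a state-dependent disturbance bound (Theorem 2). This gives an unconditional exponential time bound and a conditional bound on network size (Corollaries 1 and 2). (3) For linear plants, we give an explicit threshold on the Lipschitz bound above which a convex RCLF suffices and the problem is in EXP (Theorem 3).

## II. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, and $\operatorname{Lip}$ for the Euclidean Lipschitz constant. A point $x$ is *$r$-deep* in $Y$ if $x+r\mathbb B\subset Y$. For an index set $I$, $w_I$ is the corresponding subvector of $w$. The first basis vector is $e_1$. For $a\ge0$, let $\operatorname{sat}_a(t)=\max\{-a,\min\{a,t\}\}$.

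EXP and NEXP are deterministic and nondeterministic time $2^{\mathrm{poly}}$ in the input length. $\Sigma_2^p$ is the second level of the polynomial hierarchy.

## III. Preliminaries

### A. Certificates and the Decision Problem

As in [1], the plant is
$$\dot x=f(x,u)+Gd,\qquad \|d\|\le\epsilon(x),\qquad x\in\mathbb R^n,\quad u\in\mathcal U. \tag{1}$$
We assume that $f$ and $\epsilon$ can be evaluated to any number of bits in polynomial time. The plant is *linear* if $f=Ax+Bu$ and $\epsilon(x)=\epsilon_0+\|Cx\|$.

An *instance* consists of the plant and the following rational data, written in binary:

- a box $\mathcal U\ni0$, a box $\mathcal K$ of initial states, and a box or origin-centered ellipsoid $\mathcal X$;
- positive numbers $\mu,\delta,\gamma$ with $\delta\le\min\{1,\mu\}$ and $\mu\mathbb B\subset\mathcal K\subset\mathcal X$;
- a number $L\ge1$ that bounds the diameters of $2\mathcal X$ and $\mathcal U$. For every $\|v\|\le1$, it also bounds the norm of $f(x,u)+\epsilon(x)Gv$ on $2\mathcal X\times\mathcal U$ and the global Lipschitz constants of this map in $x$ and in $u$.

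Let $F_\delta(x,u)=f(x,u)+\epsilon(x)G\mathbb B+\delta\mathbb B$. A *feedback* is a Lipschitz map $\pi:\mathbb R^n\to\mathcal U$. A *$\delta$-solution* is a solution of $\dot x\in F_\delta(x,\pi(x))$. A feedback is *safe* if all $0$-solutions from $\mathcal K$ stay in $\mathcal X$.

**Definition 1.** A *certificate with margin $\delta\ge0$* consists of a feedback $\pi$, a function $V\in\mathcal C^1(\mathbb R^n)$, and levels $V_0<V_1$ such that, with $\Omega_i=\{V\le V_i\}$,
$$\Omega_0+\delta\mathbb B\subset\operatorname{int}(\mu\mathbb B),\qquad \mathcal K\subset\Omega_1,\qquad \Omega_1+\delta\mathbb B\subset\mathcal X, \tag{2}$$
$$\nabla V(x)^\top v<0\quad\text{for all } v\in F_\delta(x,\pi(x))\text{ whenever } V_0\le V(x)\le V_1. \tag{3}$$

**Property 1.** For such a certificate, $\Omega_0$ and $\Omega_1$ are nonempty and forward invariant under $\delta$-solutions, so $\pi$ is safe. After a shift and a change inside $\mu\mathbb B$, $V$ is an RCLF in the sense of [1, Definition 3].

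*Proof.* Invariance follows from (3). A minimizer of $V$ on the compact set $\Omega_1$ is a critical point, so it lies in $\Omega_0$. Add a constant to make $V$ positive. Then multiply by a smooth $[0,1]$-valued function that vanishes only at $0$ and equals $1$ outside $\frac\mu2\mathbb B$. The result is positive definite and still has $\Omega_1$ as a sublevel set. By compactness, it decreases at a uniform rate on a neighborhood of $\Omega_1\setminus\operatorname{int}(\mu\mathbb B)$. ∎

**Definition 2.** The problem LIP-RCLF asks for the answer *yes* if there is a certificate with margin $\delta$ and $\operatorname{Lip}(\pi)\le\gamma$. It asks for *no* if there is no certificate with margin $0$ and $\operatorname{Lip}(\pi)\le\gamma$. Otherwise either answer is allowed.

We use a converse Lyapunov lemma of the kind proved in [20], [21].

**Lemma 1.** Let $\pi$ be a feedback and $\delta,T>0$. Suppose that every $2\delta$-solution from $\mathcal K$ stays $2\delta$-deep in $\mathcal X$ and satisfies $\|x(t)\|\le\mu-2\delta$ for $t\ge T$. Then $\pi$ has a certificate with margin $\delta$ and $V\in\mathcal C^\infty$.

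*Proof.* See Appendix A. ∎

### B. Succinct Coloring

A Boolean circuit $\mathsf C$ with $2k$ inputs defines a graph on $\{\pm1\}^k$ whose edges are the pairs that $\mathsf C$ accepts. The size of $\mathsf C$ counts its inputs and gates.

**Lemma 2.** Deciding from $\mathsf C$ whether its graph is 3-colorable is NEXP-complete [22]. Every language in nondeterministic time $2^{O(\ell)}$ reduces to this problem in polynomial time, with circuits of size $O(\ell)$ for words of length $\ell$.

*Proof.* Only the size bound needs comment. Take a one-tape machine with running time $2^{O(\ell)}$. Its Cook–Levin formula has a bounded group of variables and clauses at each cell of the computation table, and each clause involves only neighboring cells. The usual coloring gadgets give three palette vertices and a bounded number of vertices per cell. Name a vertex by its cell and a bounded label. Adjacency is then decided by a bounded number of increments and comparisons of $O(\ell)$-bit counters, and lookups in the input word. Each takes $O(\ell)$ gates. ∎

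## IV. Upper Bound for General Plants

**Theorem 1.** LIP-RCLF can be solved in nondeterministic time $(2nL(1+\gamma)/\delta)^{O(n)}$, up to a factor polynomial in the input length. In particular, it is in NEXP.

*Proof.* Put $L'=L(1+\gamma)$, $\tau=\delta/(100LL')$, and $h=\tau\delta/100$. The *nodes* are the points of $(h/n)\mathbb Z^n$ in $2\mathcal X$. Let $P$ be their number. A node is *initial* if it is within $h$ of $\mathcal K$.

Guess a rational $\hat u(x)\in\mathcal U$ for each node, and check that $\hat u$ is $\gamma$-Lipschitz. Draw an arrow $x\to x'$ if $(x'-x)/\tau$ is within $\delta/2$ of $F_0(x,\hat u(x))$. Accept if every path from an initial node stays $\delta/2$-deep in $\mathcal X$, and every such path with more than $P$ arrows ends in $(\mu-\delta/2)\mathbb B$. Comparisons with $\delta/2$ are made to accuracy $\delta/100$. All this takes time polynomial in $P$ and the input length.

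*Soundness.* Suppose that the algorithm accepts. Kirszbraun's theorem [23], followed by projection onto $\mathcal U$, extends $\hat u$ to a $\gamma$-Lipschitz feedback. Take a $\delta/4$-solution from $\mathcal K$, and let $x_j$ be a lattice point nearest to $x(j\tau)$. Then $x_0$ is initial.

If $x_j$ is reachable from an initial node, the solution stays within $h+2L\tau\le\delta/25$ of it during the next step. The distance from $(x_{j+1}-x_j)/\tau$ to the convex set $F_0(x_j,\hat u(x_j))$ is therefore at most
$$\delta/4+L'(h+2L\tau)+2h/\tau\le0.3\,\delta.$$
So $x_j\to x_{j+1}$. By induction the $x_j$ form a path, and Lemma 1 gives a certificate with margin $\delta/8$.

*Completeness.* Let $(V,\pi)$ have margin $\delta$ and $\operatorname{Lip}(\pi)\le\gamma$. Round $(1-\delta/(100L^2))\pi$ toward zero at the nodes. Polynomially many bits suffice to keep the result $\hat u$ $\gamma$-Lipschitz and within $\delta/(50L)$ of $\pi$.

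Take a path from an initial node, move its first point into $\mathcal K$, and interpolate linearly with time step $\tau$. The velocity is within
$$0.51\,\delta+h/\tau+\delta/50+L'(h+2L\tau)<\delta$$
of $F_0(x(t),\pi(x(t)))$. So the interpolant is a $\delta$-solution and stays in $\Omega_1$. A path with more than $P$ arrows repeats a node after its first point. By (3), that node and all later ones lie in $\Omega_0$. By (2), the algorithm accepts. ∎

## V. Lower Bound for Linear Plants

**Theorem 2.** Given a circuit $\mathsf C$ of size $\ell$ and an integer $\Gamma\ge1$ in binary, one can compute in polynomial time an instance with $n=O(\ell)$, $\gamma=1$, and
$$f=Ax+Bu,\qquad A\text{ Hurwitz},\qquad \mathcal U=[-1,1],\qquad \epsilon(x)=|c^\top x|.$$
The set $\mathcal X$ is an ellipsoid, all numerators and denominators are at most $(n\Gamma)^{O(1)}$, and the following hold.

(a) If the graph of $\mathsf C$ is 3-colorable, there is a certificate with margin $\delta$ and $\operatorname{Lip}(\pi)\le1$.

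(b) If it is not, no feedback with $\operatorname{Lip}(\pi)\le\Gamma$ is safe.

(c) In both cases, a saturated linear feedback with gain $O(n\Gamma)$ has a certificate with margin $\delta$.

Hence LIP-RCLF is NEXP-complete, even for these plants.

The proof occupies Sections V-A to V-D.

### A. A Guessing Game

A player sees a vertex and writes down one of three symbols. The player then forgets the vertex, sees an edge containing it, and must say which endpoint it was. We first express this game by linear equations.

**Lemma 3.** From $\mathsf C$ one can compute $m=O(\ell)$, sets $I,J\subset\{1,\dots,m\}$, and a nonzero integer matrix $N$ with $\|N\|_F^2=O(m)$, with the following property. Let
$$\mathcal W=\{w\in\{\pm1\}^m:Nw=0\}.$$
Say that $w,w'\in\mathcal W$ *conflict* if $w_J=w'_J$ and $w_1\ne w'_1$. The graph is 3-colorable if and only if there is a map $E:\{\pm1\}^I\to\{-1,0,1\}$ such that
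$$E(w_I)\ne E(w'_I)\quad\text{whenever } w,w'\text{ conflict}. \tag{4}$$

*Proof.* A circuit of $O(\ell)$ NAND gates checks, on input $(\sigma,a,a^+,a^-)$ with $\sigma\in\{\pm1\}$, that $(a^+,a^-)$ is an edge and $a=a^\sigma$. In $0/1$ variables, $g=\mathrm{NAND}(g_1,g_2)$ holds exactly when $g_1+g_2+2g-s=2$ for some bit $s$. Impose these equations and require the output to be $1$. Pass to $\pm1$ variables, and multiply all constant terms by a new variable $w_m$. This defines $N$.

The elements of $\mathcal W$ with $w_m=1$ are the accepting computations, and the others are their negatives. Let $w_1$ be the coordinate of $\sigma$. Let $I$ index $(w_m,a)$ and let $J$ index $(w_m,a^+,a^-)$.

Given a coloring, let $E(t,a)$ be the color of the vertex $ta$. Conflicting vectors describe the two endpoints of one edge, so (4) holds. Conversely, if (4) holds, then $a\mapsto E(1,a)$ is a coloring. ∎

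Put $\nu=2\|N\|_F^2$ and $\theta=1/(100\nu)$, and define
$$Q(w,w')=w^\top w'-(Nw)^\top(Nw')/\nu,\qquad Q(w)=Q(w,w).$$
Then $\frac12\|w\|^2\le Q(w)\le\|w\|^2$. For $w\in\mathcal W$ we have $Q(w)=m$ and $Q(w,e_1)=w_1$.

**Lemma 4.** If $w\in[-1,1]^m$ and $Q(w)>m-\theta$, then $w^*=\operatorname{sgn}w$ lies in $\mathcal W$ and $\|w-w^*\|<\theta$.

*Proof.* The hypothesis says that $\sum_i(1-w_i^2)+\|Nw\|^2/\nu<\theta$. Hence $\|w-w^*\|\le\sum_i(1-|w_i|)<\theta$ and $\|Nw\|<0.1$. So the integer vector $Nw^*$ has norm less than $0.1+\sqrt\nu\,\theta<1$. ∎

### B. The Plant

Let $\rho=\lceil\log_2(800m)\rceil\ge10$, and choose an integer $M\in[4e^{19\rho},8e^{19\rho}]$. Set
$$t_1=\frac1{2000m},\qquad Z=\frac{100}{t_1},\qquad \lambda=\frac{20\rho}{t_1},\qquad \Lambda=1000\,\Gamma\lambda,$$
$$\beta=\frac{\theta}{10mZ},\qquad \xi=\frac{t_1}{1000},\qquad \eta=\frac{\xi}{3\Gamma Z}.$$
These choices give
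$$Me^{-0.95\lambda t_1}\ge4,\qquad Me^{-\lambda t_1}\le\frac1{100m},\qquad \Lambda t_1\ge2\cdot10^5\,\Gamma. \tag{5}$$

The plant has internal variables $\zeta=(w,\tilde w,q,b,y,z)$, where $w,q\in\mathbb R^m$, $\tilde w\in\mathbb R^I$, and $b,y,z\in\mathbb R$. It also has a sensor $o=(o_I,o_J,o_y)\in\mathbb R^I\times\mathbb R^J\times\mathbb R$. The dynamics are
$$
\begin{aligned}
&\dot w=-w,\qquad \dot{\tilde w}=-\lambda\tilde w+(\lambda-1)w_I,\qquad \dot q=-2q+4w,\qquad \dot b=-b/100,\\
&\dot y=(-y+Zu)/100,\qquad \dot z=25(-z+Zu),\\
&\dot o=\Lambda(-o+s+d),\qquad s=\big(M(w_I-\tilde w),\,5q_J,\,y\big),\qquad \|d\|\le0.4|b|.
\end{aligned}\tag{6}
$$
The state is $x=(\eta\zeta,o)$. The feedback may use all of $x$, but the factor $\eta$ limits what a $\Gamma$-Lipschitz feedback can do with $\zeta$. The matrix $A$ is triangular with negative diagonal, and $m\le n\le5m+4$.

Let $\mathcal K$ be the box on which $|w_i|\le1$, $|b|\le1$, and every other coordinate of $x$ is at most $\mu$ in absolute value. With $R=(M+5)m+Z+4$, let
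$$\mathcal X=\Big\{x:\ Q(q-\beta ze_1)+\frac{\beta\|x\|^2}{4R^2}\le m-\beta\Big\}. \tag{7}$$
We choose $\mu$ and $\delta$ in the next subsection as reciprocals of fixed polynomials in $m\Gamma$. All data, including a valid $L$, then have the size stated in Theorem 2.

Call a solution of the differential equations (6) *ideal* if $|u|\le1$, $w(0)=w^\circ\in[-1,1]^m$, $|b(0)|\le1$, and all other variables start at zero. For such a solution,
$$w_I-\tilde w=e^{-\lambda t}w^\circ_I,\qquad q=\varphi(t)w^\circ,\qquad \varphi(t)=4(e^{-t}-e^{-2t}). \tag{8}$$
The function $\varphi$ has its maximum $1$ at $t_*=\ln2$. It satisfies $\varphi(t)\le\min\{4t,4e^{-t}\}$. It is at least $3/4$ on $[0.3,1]$ and less than $0.99$ outside $[\frac12,1]$. Also $|y|,|z|\le Z$, so $\|\zeta\|\le3Z$ and
$$\Gamma\|\eta\zeta\|\le\xi. \tag{9}$$
Finally, $|y(t_1)|\le1$ and $|z(t_1)|\le2500$. Therefore
$$|z(t_1)|\,e^{-25(t-t_1)}\le0.01\qquad\text{for } t\ge\tfrac12. \tag{10}$$

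The plant plays the game as follows. The sensor shows the vertex $w_I^\circ$ before $t_1$ and the edge $w_J^\circ$ afterwards. The variable $y$ is a memory, and the noise leaves room in it for three symbols. The constraint (7) is threatened only when $w^\circ$ is near $\mathcal W$ and $t$ is near $t_*$. At that moment $z$ must have the sign of $w_1^\circ$.

### C. From a Coloring to a Certificate

Suppose that $E$ satisfies (4). Then $w_1$ is determined on $\mathcal W$ by $w_J$ and $E(w_I)$. So for each $\alpha'\in\{\pm1\}^J$ there is a piecewise linear, 25-Lipschitz function $D_{\alpha'}:\mathbb R\to[-1,1]$ that is constant on each of
$$(-\infty,-0.5],\qquad[-0.42,0.42],\qquad[0.5,\infty),$$
and these functions satisfy $D_{w_J}(E(w_I))=w_1$ on $\mathcal W$.

For a sign vector $\alpha$, let
$$\chi_\alpha(v)=\min\Big\{1,\max\Big\{0,\tfrac12\big(\min_i\alpha_iv_i-\tfrac12\big)\Big\}\Big\}.$$
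Define
$$\pi(x)=\operatorname{sat}_1\Big(\sum_{\alpha\in\{\pm1\}^I}E(\alpha)\chi_\alpha(o_I)+\frac1Z\sum_{\alpha'\in\{\pm1\}^J}\operatorname{sat}_{\chi_{\alpha'}(o_J)}\big(D_{\alpha'}(o_y)\big)\Big). \tag{11}$$
The terms of each sum have disjoint supports, so $\operatorname{Lip}(\pi)\le\frac12+25/Z\le1$. We now verify the hypotheses of Lemma 1.

**Reduction to ideal solutions.** Take a $2\delta$-solution from $\mathcal K$. Compare it with the ideal solution that has the same $w(0)$, $b(0)$, $u(\cdot)$, and $d(\cdot)$. System (6) is a cascade of three levels, with decay rates at least $1/100$ and polynomially bounded couplings. In the coordinates $(\zeta,o)$, the two solutions therefore differ by at most $C_1(\mu+\delta)$ at all times, where $C_1=(m\Gamma)^{O(1)}$. Choose $\mu\le\eta$ so that, for all $\delta\le\mu$,
$$C_1(\mu+\delta)+2\delta/\eta\le\beta/(100m). \tag{12}$$
Below, $q,y,z$ refer to the ideal solution and $o$ to the actual one.

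**Sensor readings.** The last two blocks of the ideal signal $s$ start at zero and have speed at most $2/t_1$. By (5), filtering changes each by at most $2/(\Lambda t_1)\le10^{-5}$. Adding the disturbance and the error (12), we get
$$\|o_I-g(t)w^\circ_I\|,\quad\|o_J-5\varphi(t)w^\circ_J\|,\quad|o_y-y|\ \le\ 0.41, \tag{13}$$
where $g(t)=M\Lambda(e^{-\lambda t}-e^{-\Lambda t})/(\Lambda-\lambda)$.

We have $Me^{-\lambda t}(1-e^{-\Lambda t})\le g(t)\le2Me^{-\lambda t}$. Hence $g\ge3$ on $[0.01t_1,0.95t_1]$, and $g\le0.02/m$ for $t\ge t_1$. By (13), for every $w^\circ$, the first sum in (11) vanishes for $t\ge t_1$. The second vanishes for $t\le t_1$ and for $t\ge10$.

**Writing and reading the color.** Assume that $Q(w^\circ)>m-\theta$. Let $w^*$ be as in Lemma 4, and put $\kappa=E(w^*_I)$. Every $|w^\circ_i|$ is at least $0.99$. By (13), only the terms $\alpha=w^*_I$ and $\alpha'=w^*_J$ in (11) can be nonzero.

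On $[0,t_1]$, the input is $\kappa$ times a number in $[0,1]$, and this number is $1$ on $[0.01t_1,0.95t_1]$. So $y(t_1)$ is $\kappa$ times a number in $[0.93,1]$.

On $[t_1,1]$ we have $|Zu|\le1$. On this interval, therefore, $|y|\le0.01$ if $\kappa=0$, and $\kappa y\ge0.91$ otherwise. By (13), $D_{w^*_J}(o_y)=w^*_1$ there. It follows that $w_1^*Zu\in[0,1]$ on $[t_1,1]$, with value $1$ on $[0.3,1]$. Together with (10), this gives
$$0.9\le w^*_1z(t)\le3\qquad\text{for } t\in[\tfrac12,1]. \tag{14}$$

**State constraint.** Let $\Phi=Q(q-\beta ze_1)$, so that
$$\Phi=\varphi^2Q(w^\circ)-2\beta\varphi z\,Q(w^\circ,e_1)+\beta^2z^2Q(e_1).$$
If $\varphi^2Q(w^\circ)\le m-\theta$, then
$$\Phi\le m-\theta+3m\beta Z=m-0.7\theta\le m-1.5\beta.$$
Otherwise $Q(w^\circ)>m-\theta$ and $\varphi>0.99$, so $t\in[\frac12,1]$ and (14) applies. Lemma 4 gives $w_1^*Q(w^\circ,e_1)\ge0.99$. Hence
$$\Phi\le m-2(0.99)^2(0.9)\beta+9\beta^2\le m-1.5\beta.$$

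Now take any point within $2\delta$ of the actual state. By (12), the first term of (7) at this point exceeds $\Phi$ by at most $0.05\beta$. The point has norm at most $R$, so the second term is at most $\beta/4$. Thus the solution stays $2\delta$-deep in $\mathcal X$.

**Ultimate bound.** For $t\ge10$ we have $u=0$. All of $\zeta$, including $b$, then decays exponentially up to an error proportional to $\delta$. The same follows for $d$ and $o$. So $\|x(t)\|\le C_2\delta$ after a time common to all solutions, where $C_2=(m\Gamma)^{O(1)}$. Choose $\delta=\mu/(C_2+2)$. Lemma 1 now proves part (a).

For part (c), use $u=\operatorname{sat}_1(2q_1/Z)$, evaluated at the actual state. Its gain in $x$ is $2/(Z\eta)=O(m\Gamma)$. Here $Zu=2\varphi(t)w_1^\circ$ up to twice the error (12), so (14) holds again because $\varphi\ge3/4$ on $[0.3,1]$. The proof of the state constraint used the feedback only through (14) and $|u|\le1$. The closed loop is a stable cascade of four levels, so one constant $C_2$ can serve for both feedbacks. Lemma 1 proves part (c).

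### D. From a Controller to a Coloring

Let $\pi$ be a safe feedback with $\operatorname{Lip}(\pi)\le\Gamma$. For $\alpha\in\{\pm1\}^I$, a *reference run* is a solution on $[0,t_1]$, starting at zero, of
$$\dot y^\alpha=\frac{-y^\alpha+Zu^\alpha}{100},\qquad \dot o^\alpha=\Lambda\big(-o^\alpha+(Me^{-\lambda t}\alpha,\,0,\,y^\alpha)\big), \tag{15}$$
where $|u^\alpha|\le1$ and $|u^\alpha-\pi(0,o^\alpha)|\le\xi$. One such run has $u^\alpha=\pi(0,o^\alpha)$. Fix a reference run for each $\alpha$, and put $Y(\alpha)=y^\alpha(t_1)\in[-1,1]$.

**Lemma 5.** If $w,w'\in\mathcal W$ conflict, then $|Y(w_I)-Y(w'_I)|>0.7$.

*Proof.* Suppose otherwise. We construct two ideal closed-loop solutions, starting at $w$ and $w'$ with $b(0)=1$. Primes denote the second solution. Any disturbance of norm at most $0.39$ is admissible on $[0,t_*]$.

*First phase: hide the edge.* On $[0,t_1]$, with $\alpha=w_I$, use
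$$d=\big(0,\,-5\varphi w_J,\,y^\alpha-y\big).$$
Then $o=o^\alpha$. By (9), $|u-u^\alpha|\le2\xi$, and so $|y-y^\alpha|\le2\xi$. The disturbance is admissible, since $\|d\|\le20t_1\sqrt m+2\xi<0.02$. Treat $w'$ in the same way. At time $t_1$,
$$|y-y'|\le0.7+4\xi,\qquad \|o-o'\|\le2\big(g(t_1)\sqrt m+1\big)\le3.$$

*Second phase: hide the vertex and merge the memories.* On $[t_1,t_*]$, solve the two closed loops together with
$$d=\Big(-Me^{-\lambda t}w_I,\,0,\,\frac{y'-y}2\Big),\qquad d'=\Big(-Me^{-\lambda t}w'_I,\,0,\,\frac{y-y'}2\Big).$$
Because $w_J=w'_J$, both sensors receive the same signal $(0,5\varphi w_J,(y+y')/2)$. By (9),
$$|u-u'|\le2\xi+3\Gamma e^{-\Lambda(t-t_1)}. \tag{16}$$
Consequently
$$|y-y'|\le0.7+4\xi+(2\xi+3\Gamma/\Lambda)/t_1\le0.71.$$
By (5), both disturbances have norm at most $0.01+0.355$, so they are admissible. From (10) and (16),
$$|z(t_*)-z'(t_*)|\le0.02+2Z\xi+75Z\Gamma/\Lambda\le0.26. \tag{17}$$

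On the other hand, $q(t_*)=w\in\mathcal W$. Safety and (7) give $m-2\beta w_1z(t_*)\le m-\beta$, that is, $w_1z(t_*)\ge\frac12$. Likewise $w'_1z'(t_*)\ge\frac12$. Since $w'_1=-w_1$, this contradicts (17). ∎

Divide $[-1,1]$ into three intervals of length $2/3$, and let $E(\alpha)$ name the one containing $Y(\alpha)$. By Lemma 5, $E$ satisfies (4), so the graph is 3-colorable. This proves part (b). Lemma 2 and Theorem 1 complete the proof of Theorem 2. ∎

### E. Consequences

**Corollary 1.** There are constants $c_1,c_2>0$ with the following property. No algorithm, deterministic or nondeterministic, solves LIP-RCLF in time $O(2^{c_1n})$ on stable single-input linear plants whose instances have all numerators and denominators at most $n^{c_2}$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no deterministic algorithm solves these instances in time $2^{n^{O(1)}}$.

*Proof.* By the nondeterministic time hierarchy theorem [24], some language is in nondeterministic time $O(2^{3\ell})$ but not $O(2^{2\ell})$. Lemma 2 and Theorem 2 with $\Gamma=1$ reduce it to such instances with $n\le C_3\ell$. Take $c_1=1/C_3$. The second claim follows from NEXP-hardness. ∎

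On these instances Theorem 1 gives nondeterministic time $2^{O(n\log n)}$. So the nondeterministic exponent is determined up to a logarithmic factor.

**Corollary 2.** Fix an integer $j\ge0$, and take $\Gamma=n^j$ in Theorem 2. Suppose that every instance in case (a) has a safe $\Gamma$-Lipschitz feedback given by a clipped ReLU or tanh network with a description of polynomially many bits. Then $\mathrm{NEXP}=\Sigma_2^p$.

*Proof.* The speed of $o^\alpha$ in (15) is polynomially bounded. So we obtain a reference run by evaluating the network approximately at polynomially many sampling times and holding the input between them. For these inputs, the solution of the linear system (15) is computable to any required accuracy in polynomial time. Thus $Y(\alpha)$ can be computed to within $0.01$. Since $2/3+0.02<0.7$, Lemma 5 gives a map $E$ that satisfies (4) and is computed by a circuit of polynomial size.

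Succinct 3-colorability can then be decided by guessing a circuit for $E$ and checking (4) for all pairs. This is a $\Sigma_2^p$ procedure. ∎

**Remark 1.** Hardness also holds if the controller must be a spectrally normalized ReLU network [3] of arbitrary size, with its bound given in binary. The map (11) is a ReLU network of depth $O(m)$ and width $2^{O(m)}$, with bounded weights that do not depend on $\Gamma$. By positive homogeneity, it can be spectrally normalized with an overall bound $2^{O(m^2)}$. Take $\gamma=\Gamma$ equal to this bound.

## VI. Large Lipschitz Bounds

For linear plants, the non-convexity above comes from the prescribed bound. The next result is a quantitative form of the classical convex-hull argument for invariant sets [25].

**Theorem 3.** Let $f=Ax+Bu$, let $\epsilon$ be convex, and put
$$\gamma^*=2^{15}L^8/\delta^4.$$
If a certificate with margin $\delta$ exists, then one exists with margin $\delta/16$ in which $V$ is convex, $\nabla V$ is 1-Lipschitz, and $\operatorname{Lip}(\pi)\le\gamma^*$. For $\gamma\ge\gamma^*$, LIP-RCLF on these plants can be solved in deterministic time $(2nL/\delta)^{O(n)}$, up to a factor polynomial in the input length.

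*Proof.* See Appendix B. ∎

**Remark 2.** The threshold $\gamma^*$ depends on the dimension only through $L$ and $\delta$. It is conservative, but it is a provably sufficient choice of the controller's Lipschitz bound for these plants. By Theorem 2, approximating the *least* sufficient bound within a given factor is NEXP-hard.

## VII. Conclusion

With a prescribed Lipschitz bound on a static controller, constrained RCLF synthesis up to a margin is NEXP-complete. Stable single-input linear plants are already as hard as general Lipschitz plants. Exponential dependence on the dimension is therefore unavoidable for any complete method. Unless $\mathrm{EXP}=\mathrm{NEXP}$, even exponentially many deterministic rounds of training and verification, each taking exponential time, cannot be complete.

These are worst-case results. The hard instances use a state constraint, and states whose scales differ by factors polynomial in $n\Gamma$. The proof does not cover controllers with internal memory. The complexity for such controllers, and for linear plants without state constraints, is left open.

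## Appendix

### A. Proof of Lemma 1

Write $F_\delta(x)=F_\delta(x,\pi(x))$. This set-valued map is Lipschitz with constant $L'=L(1+\operatorname{Lip}\pi)$. Let $R_t$ be the closure of the set of states reached at times $\ge t$ by $2\delta$-solutions from $\mathcal K$. These compact sets decrease with $t$, and they vary continuously because speeds are bounded. A $2\delta$-solution starting in $R_t$ is in $R_{t+h}$ at time $h$.

Put $r=\delta/(2L')$ and $a=r/(4(T+1))$. Define the 1-Lipschitz function
$$W(x)=\min_{0\le t\le T+1}\big[\operatorname{dist}(x,R_t)+a(T+1-t)\big].$$
We claim that, if $0<W(x)\le r$ and $v\in F_\delta(x)$, then
$$W(x+hv)\le W(x)-ah+o(h)\qquad\text{as } h\downarrow0. \tag{18}$$

Let $t$ be a minimizer, and let $x'$ be a nearest point of $R_t$. If $x'=x$, then $t<T+1$. A solution from $x$ with initial velocity $v$ lies in $R_{t+h}$ at time $h$, which gives (18).

If $x'\ne x$, choose $v'\in F_\delta(x')$ with $\|v-v'\|\le L'r=\delta/2$. There is a $2\delta$-solution from $x'$ with initial velocity $v'+\delta(x-x')/\|x-x'\|$, and it stays in $R_t$. Hence
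$$\operatorname{dist}(x+hv,R_t)\le\|x-x'\|-\delta h/2+o(h).$$
Since $a\le\delta/2$, (18) holds in this case too.

Let $V$ be a mollification of $W$ at radius $a/(8L')$, so that $|V-W|\le a/8$. Set $V_0=a/2$ and $V_1=r/2$. If $V_0\le V(x)\le V_1$, then $0<W\le r$ on the mollification ball around $x$. For $v\in F_\delta(x)$, (18) gives $\nabla W^\top v\le-a+a/8$ almost everywhere on that ball. Averaging proves (3).

On $\mathcal K$ we have $W\le r/4$, so $\mathcal K\subset\Omega_1$. On $\Omega_1$ we have $W\le r$, so $\Omega_1\subset R_0+r\mathbb B$. On $\Omega_0$ we have $W<a$, so $\Omega_0\subset R_T+a\mathbb B$. These inclusions give (2). ∎

### B. Proof of Theorem 3

Define
$$\psi(x,p)=p^\top Ax+\|G^\top p\|\,\epsilon(x)+\min_{u\in\mathcal U}p^\top Bu.$$
This function is convex and $L\|p\|$-Lipschitz in $x$. It is $L$-Lipschitz in $p$ for $x\in2\mathcal X$. Call a nonempty compact set *$a$-contractive* if $\psi(x,p)\le-a\|p\|$ whenever $x$ maximizes $p^\top x$ on the set. This property passes to finite unions. By convexity of $\psi$, it also passes to convex hulls and Minkowski convex combinations.

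The sets $\Omega_i$ of a certificate with margin $\delta$ are $\delta$-contractive. Indeed, at a maximizer for $p\ne0$ we have $V=V_i$, and $\nabla V\ne0$ by (3). So $p$ is a positive multiple of $\nabla V$, and (3) applies.

**Algorithm.** Put $r=\delta/(8L)$ and $h=r^3/6$. Fix a rational $(h/L)$-net of the unit sphere. Let $S_0$ and $S_1$ initially be the points of $(h/n)\mathbb Z^n$ that are $\delta/2$-deep in $\mu\mathbb B$ and in $\mathcal X$, respectively. Repeatedly delete a point $x$ from $S_i$ if some $p$ in the net satisfies
$$p^\top x\ge\max_{x'\in S_i}p^\top x'-h\qquad\text{and}\qquad\psi(x,p)>-\delta/2.$$
Depths and values of $\psi$ are computed to accuracy $\delta/100$. Accept if at the end $S_0\ne\emptyset$ and $\mathcal K\subset\operatorname{conv}S_1$. The last test is one linear program per vertex of $\mathcal K$, so the running time is as stated.

**A certificate forces acceptance.** Let $H=\operatorname{conv}\Omega_i$, with support function $\sigma_H$. The lattice points of $H+r\mathbb B$ are initially in $S_i$. For each unit $p$, one of them has $p^\top x\ge\sigma_H(p)+r-2h$. In particular, their convex hull contains $H$, so it suffices to show that none of them is deleted.

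Suppose that $x$ is the first to be deleted, with direction $p$. Then $p^\top x\ge\sigma_H(p)+r-3h$. Let $x'$ be the projection of $x$ onto $H$, and put $p'=(x-x')/r$. We have $\|p'\|\le1$ and $p^\top p'\ge1-3h/r$, so $\|p-p'\|\le r$. Since $x'$ maximizes $p'^\top x'$ on $H$,
$$\psi(x,p)\le\psi(x',p')+2Lr\le-\delta(1-r)+\delta/4\le-5\delta/8.$$
This contradicts the deletion.

**Acceptance gives a certificate.** A maximizer on $S_i$ for a unit vector is within $h$ of the maximum for the nearest net vector. So the final sets $S_i$ are $\delta/4$-contractive. The same holds for
$$H_0=\operatorname{conv}S_0,\qquad H_1=\operatorname{conv}(S_0\cup S_1),\qquad H_t=(1-t)H_0+tH_1.$$
Define
$$V(x)=\min_{0\le t\le1}\Big[\tfrac12\operatorname{dist}(x,H_t)^2+\tfrac14r^2t\Big],\qquad V_0=\frac{r^3}{4L},\qquad V_1=\frac{r^2}2.$$
This is the Moreau envelope of a closed convex function. Hence $V$ is convex, and its gradient $p=x-x'$ is 1-Lipschitz [26]. Here $x'$ is the nearest point of the optimal $H_t$.

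We have $\mathcal K\subset H_1\subset\Omega_1\subset H_1+r\mathbb B$. On $\Omega_0$ the optimal $t$ is at most $r/L$, so $\Omega_0\subset H_0+2r\mathbb B$. Thus (2) holds with margin $\delta/16$.

Suppose that $V_0\le V(x)\le V_1$. Then $\|p\|\le r$. Also $\|p\|\ge V_0/L$, because $V$ is convex and vanishes on $H_0$. Since $x'$ maximizes $p^\top x'$ on $H_t$,
$$\psi(x,p)\le(-\delta/4+Lr)\|p\|=-\delta\|p\|/8.$$
Let $\pi(x)$ be the projection of $-\kappa B^\top\nabla V(x)$ onto $\mathcal U$, where $\kappa=16L^3/(\delta V_0)$. It minimizes $p^\top Bu+\|u\|^2/(2\kappa)$ over $\mathcal U$. So it misses the minimum in $\psi$ by at most $L^2/(2\kappa)\le\delta\|p\|/32$. This proves (3) with margin $\delta/16$. Finally, $\operatorname{Lip}(\pi)\le\kappa L=\gamma^*$. ∎
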